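# The Implicit Bias of Stochastic AdaGrad-Norm on Neural Networks: Depth Two Is Critical

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear classifiers, stochastic AdaGrad-Norm converges to the max-margin direction even when the gradient noise never vanishes. We determine what the same algorithm does on homogeneous networks, including ReLU networks. At every depth $L\ge2$, under any nondegenerate light-tailed noise, it almost surely fails to converge to a separating direction. For isotropic noise we find the exact limit on runs that fit the data with polylogarithmic norm. The rescaled iterate $\theta_n/\sqrt{\ln n}$ converges in law to a conditioned Gaussian that does not depend on the noise level. At depth two the condition is that all margins exceed $1/2$, and the squared step size acts as a temperature. At larger depth the condition is only that the margins are positive, so no preference for large margins remains. For wide two-layer ReLU networks we identify the learned predictor through an explicit convex program. Small step sizes give a nearly globally optimal margin, and large step sizes give a kernel support vector machine.

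## 1 Introduction

An over-parametrized classifier can fit its training set in many ways, and the optimizer decides which fit is returned. On separable data the standard description of this choice is margin maximization. Gradient descent finds the $\mathcal L^2$ max-margin linear classifier (Soudry et al., 2018). On homogeneous networks, gradient flow finds a KKT point of the margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020).

We study stochastic AdaGrad-Norm (Streeter & McMahan, 2010; Ward et al., 2020). With stochastic gradients $G_n$ and constants $\alpha_0,S_0>0$, it is

$$S_n=S_{n-1}+\|G_n\|^2,\qquad \theta_{n+1}=\theta_n-\eta_nG_n,\qquad \eta_n=\frac{\alpha_0}{\sqrt{S_n}}.\tag{1}$$

The paper *The Implicit Bias of Stochastic AdaGrad-Norm on Separable Data*, cited below as [IB], shows that (1) converges almost surely to the max-margin direction in logistic regression. Its distinguishing feature is the noise model, which allows additive noise that persists after the loss has vanished. Its motivation is the training of neural networks, so we ask:

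*Does the max-margin bias of stochastic AdaGrad-Norm survive persistent noise on neural networks, and if not, what replaces it?*

**Formulation of the convergence** Let $q(\theta)$ be the smallest margin of a depth-$L$ homogeneous network with parameters $\theta\in\mathbb R^d$. The direction $\theta_n/\|\theta_n\|$ will turn out to have no separating limit, so we look for a limit in law. Under isotropic noise, on successful runs, and within the connected component of $\{q>0\}$ that the run reaches, the answer is as follows.

| Depth | Limit |
|---|---|
| Linear model | $\theta_n/\lVert\theta_n\rVert$ tends to the max-margin direction [IB] |
| $L=2$ | $\theta_n/\sqrt{\ln n}\Rightarrow\mathcal N(0,\frac{\alpha_0^2}{d}I)$ conditioned on $q>\frac12$ |
| $L\ge3$ | $\theta_n/\sqrt{\ln n}\Rightarrow\mathcal N(0,\frac{\alpha_0^2}{d}I)$ conditioned on $q>0$ |

**Challenges in passing from linear models to networks**

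(I) The loss is nonconvex and its gradient is discontinuous, so there is no descent lemma and no pathwise contraction.

(II) The normalized margin returns arbitrarily close to zero. Analyses that rely on a positive lower bound for it do not apply.

(III) The noise need not have a density, and the step size depends on the current noise. Any diffusion approximation must nevertheless hold on an infinite time interval.

(IV) The set of separating parameters can have corners and cusps, so standard results on reflected diffusions are unavailable.

**Related works** Qian & Qian (2019) and Wang et al. (2021) study deterministic adaptive methods. Gronich & Vardi (2026a,b) prove KKT results for Adam and related methods on homogeneous networks. The closest stochastic result is due to Schechtman & Schreuder (2025). They show that mini-batch SGD on nonsmooth homogeneous networks approaches critical points of the margin, on the event that the normalized margin stays bounded away from zero. Mini-batch noise vanishes with the loss. We show that for (1) with persistent noise, that event has probability zero.

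A KKT point need not be even locally optimal (Vardi et al., 2022). Global margin guarantees for two-layer networks are known at infinite width (Wei et al., 2019; Chizat & Bach, 2020) and for special data (Lyu et al., 2021).

Langevin algorithms sample a posterior when a prior and a temperature are supplied (Welling & Teh, 2011). That ordinary training resembles a prior conditioned on fitting the data has been argued empirically (Mingard et al., 2021; Chiang et al., 2023). Buzaglo et al. (2024) study generalization under such conditioning. In our results the update contains no prior and no regularizer.

**Contributions** We prove that the max-margin bias fails almost surely at every depth $L\ge2$, for general persistent noise (Theorem 4.1). For isotropic noise we obtain the exact limit law (Theorem 4.2). Its hypothesis holds with high probability under the usual initial condition (Theorem 4.3). For two-layer ReLU networks we then describe the learned classifier (Corollary 4.2 and Theorem 4.4). All results concern the discrete algorithm (1), without modification.

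The two main technical steps are the following.

(I) We find a rescaling under which Euler's identity makes the effective loss decrease in time. This yields confinement and convergence in law, with no functional inequality and no boundary regularity.

(II) We absorb the error made in each block of iterations into the drift of the next block. This compares the whole trajectory with a diffusion, despite the ReLU kinks and the non-Gaussian noise.

Girsanov comparisons for Langevin algorithms appear in Dalalyan (2017) and Raginsky et al. (2017), and trading a shift for divergence appears in Feldman et al. (2018). Fournier & Tardif (2021) use unnormalized Gibbs measures in simulated annealing.

## 2 PROBLEM FORMULATION

The data are $\{(x_i,y_i)\}_{i=1}^N$ with $y_i\in\{-1,1\}$, and the network is $\Phi(\theta;x)$ with $\theta\in\mathbb R^d$, $d\ge2$. Put

$$q_i(\theta)=y_i\Phi(\theta;x_i),\qquad q=\min_iq_i,\qquad \gamma(\theta)=\frac{q(\theta)}{\|\theta\|^L},\qquad g(\theta)=\frac1N\sum_{i=1}^N\ell(q_i(\theta)),$$

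where $\ell(z)=\ln(1+e^{-z})$ and $\gamma(0):=0$. We will use that $|\ell'|,|\ell''|\le\ell\le e^{-z}$, and that $|\ell'|/\ell$ is increasing and at least $1/(1+e^{-z})$.

The following assumption is in force throughout.

**Assumption 2.1.** *Each $q_i$ is continuous. There are a finite set $\mathcal P$ of homogeneous polynomials of degree $L\ge2$ and Borel choices $P_{i,\theta}\in\mathcal P$ with $q_i(\theta)=P_{i,\theta}(\theta)$. The algorithm uses $\nabla q_i(\theta):=\nabla P_{i,\theta}(\theta)$. Some unit vector $v$ has $q(v)\le0$.*

This covers bias-free fully connected and convolutional networks of depth $L$ with ReLU, leaky ReLU or linear activations. There $P_{i,\theta}$ is the polynomial given by the activation pattern, and $\nabla q_i$ is the output of backpropagation. Setting one layer to zero gives $v$. We define $\nabla g$ by the chain rule.

Let $Z$ be the zero set of $\prod(P-P')$, the product running over distinct $P,P'\in\mathcal P$. By continuity, $P_{i,\theta}$ is constant on each of the finitely many components of $\mathbb R^d\setminus Z$. This gives the following facts.

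**Property 1.** *Each $q_i$ is semialgebraic, locally Lipschitz and positively $L$-homogeneous. Moreover $\|\nabla q_i(\theta)\|\le C\|\theta\|^{L-1}$ and $\langle\theta,\nabla q_i(\theta)\rangle=Lq_i(\theta)$. The set $\{q>0\}$ has finitely many connected components, and each is an open cone.*

## 3 STOCHASTIC GRADIENT SETTING

The stochastic gradient is a mini-batch gradient plus noise:

$$G_n=\hat g_n+\xi_n,\qquad \hat g_n=\frac1{|B_n|}\sum_{i\in B_n}\ell'(q_i(\theta_n))\nabla q_i(\theta_n).$$

Let $\mathscr F_n=\sigma\{B_j,\xi_j:j<n\}$. The batch $B_n$ is independent of $\mathscr F_n$ and uniform among subsets of a fixed size. Full batches are allowed.

**Assumption 3.1 (persistent noise).** *There are $\sigma,K_0>0$ such that, given $\mathscr F_n$ and $B_n$, the vector $\xi_n$ has mean zero, has covariance at least $\sigma^2I$, and satisfies $\mathbb Ee^{\|\xi_n\|/K_0}\le2$.*

The covariance may be anisotropic and may depend on the past. For the exact limit we need more.

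**Assumption 3.2 (isotropic noise).** *Assumption 3.1 holds, and the $\xi_n$ are i.i.d., independent of the batches, with covariance $\sigma^2I$.*

Gaussian noise and independent random signs are examples. For linear models, every bounded example satisfies the noise assumption of [IB].

## 4 MAIN RESULTS

The first theorem requires nothing about the success of training.

**Theorem 4.1.** *Under Assumption 3.1, for every $\theta_1$, $\alpha_0$ and $S_0$,*

$$\liminf_{n\to\infty}\gamma(\theta_n)\le0\quad a.s.$$

*In particular, $\theta_n/\|\theta_n\|$ almost surely does not converge to a max-margin direction, to a KKT direction, or to any other separating direction.*

To describe what happens instead, consider the runs that fit the data without blowing up:

$$E=\Big\{\liminf_nq(\theta_n)>0\ \text{ and }\ \|\theta_n\|=O(\ln^Kn)\text{ for some }K\Big\}.$$

For a component $\mathcal C$ of $\{q>0\}$, let $E_{\mathcal C}=E\cap\{\theta_n\in\mathcal C\text{ for all large }n\}$, and define

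$$\Omega_{\mathcal C}=\begin{cases}\{u\in\mathcal C:q(u)>\tfrac12\},&L=2,\\ \mathcal C,&L\ge3,\end{cases}\qquad \Pi_{\mathcal C}=\mathcal N\Big(0,\frac{\alpha_0^2}dI\Big)\text{ conditioned on }\Omega_{\mathcal C}.$$

**Theorem 4.2.** *Under Assumption 3.2, $E=\bigcup_{\mathcal C}E_{\mathcal C}$ up to a null set. For every event $A\subset E_{\mathcal C}$ of positive probability,*

$$\mathrm{Law}\Big(\frac{\theta_n}{\sqrt{\ln n}}\ \Big|\ A\Big)\Longrightarrow\Pi_{\mathcal C}.$$

The limit does not depend on $\sigma$, the shape of the noise or the batch size. The initialization matters only through $\mathcal C$. Integrating out the radius gives the law of the direction.

**Corollary 4.1.** *Under Assumption 3.2 and given $E_{\mathcal C}$, the direction $\theta_n/\|\theta_n\|$ converges in law. For $L\ge3$ the limit is uniform on $\mathcal C\cap\mathbb S^{d-1}$. For $L=2$ its density on that set is proportional to*

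$$v\mapsto\mathbb P\Big(\chi_d^2>\frac d{2\alpha_0^2\,\gamma(v)}\Big).\tag{2}$$

*Almost surely on $E_{\mathcal C}$, every unit vector of $\overline{\mathcal C}$ is a limit point of the direction.*

**Intuition of the theorem** Persistent noise gives $S_n\approx d\sigma^2n$. The accumulated noise then has variance $(\alpha_0^2/d)\ln n$ per coordinate, whatever $\sigma$ is. Between steps $n$ and $2n$ the gradient moves the iterate by about $\sqrt n\,e^{-q(\theta_n)}$, so it acts as a wall at $q(\theta)=\frac12\ln n$. This wall is at distance of order $(\ln n)^{1/L}$ from the origin, while the noise has size $(\ln n)^{1/2}$. The wall dominates for $L=1$, and the noise dominates for $L\ge3$. The two balance exactly at $L=2$.

*Proof Sketch.* The full proof is in Appendices B.3–B.7.

**Step 1**: On $E$, Euler's identity forces infinitely many times at which $g(\theta_n)$ is at most $n^{-1/2}$, up to logarithms. It suffices to start from such a state.

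**Step 2**: With $s\approx\ln S_n$, put $u=\theta/\sqrt{s-\sqrt s}$. Then $u$ approximately follows a Langevin equation whose potential is a quadratic plus a rescaled loss. The correction $-\sqrt s$ makes the rescaled loss decrease with $s$ even at $L=2$.

**Step 3**: By this monotonicity, the law of the diffusion stays dominated by an unnormalized Gibbs measure. The $L^2$ norm of its relative density decreases, which forces that density to become constant.

**Step 4**: We couple the algorithm with the diffusion for all time, at a small total cost in relative entropy. $\square$

The next theorem shows that $E$ is typical. Its hypothesis on $\theta_1$ is that of Lyu & Li (2020), and a large $S_0$ means a small initial step.

**Theorem 4.3.** *Suppose Assumption 3.2 holds and $g(\theta_1)<(\ln2)/N$. Let $\mathcal C$ be the component containing $\theta_1$. Then, for every $\alpha_0$, $\mathbb P(E_{\mathcal C})\to1$ as $S_0\to\infty$.*

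We now specialize to two-layer ReLU networks:

$$\Phi(\theta;x)=\sum_{j=1}^ma_j(w_j^\top x)_+,\qquad x_i\in\mathbb R^p,\quad p\ge2,\quad\|x_i\|\le1,\quad m\ge N+1,\quad d=m(p+1).\tag{3}$$

Assume that $\gamma^*:=\max_\theta\gamma(\theta)>0$. For $m\ge N+1$ this is also the optimal margin at infinite width (Wei et al., 2019).

**Corollary 4.2.** *For the network (3), the set $\{q>0\}$ is connected, so there is a single limit law $\Pi$. Suppose Assumption 3.2 holds and $\mathbb P(E)>0$. Then $\limsup_n\gamma(\theta_n)=\gamma^*$ a.s. on $E$. If $0<\epsilon<1$ and $\alpha_0^2\le\epsilon\big/\big(16\gamma^*\ln\frac{44}{\epsilon\gamma^*}\big)$, then*

$$\limsup_{n\to\infty}\mathbb P\big(\gamma(\theta_n)\le(1-\epsilon)\gamma^*\mid E\big)\le\exp\Big(-\frac{d\,\epsilon}{16\gamma^*\alpha_0^2}\Big)\le e^{-d}.$$

Thus the noise that prevents convergence also removes suboptimal KKT points. The threshold on $\alpha_0$ does not depend on the width.

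Finally, we identify the predictor at a fixed $\alpha_0$ and large width. Let $d\omega$ be the uniform probability on $\mathbb S^{p-1}$. For $\lambda\in\mathbb R^N$ and continuous $h$, put

$$h_\lambda(\omega)=\sum_i\lambda_iy_i(\omega^\top x_i)_+,\qquad J(h)=\ln\int(1-h^2)^{-p/2}\,d\omega,$$

with $J(h)=\infty$ if $\max|h|>1$. Let $\tau=\alpha_0^2/(p+1)$, and consider the convex program

$$\max_{\lambda\ge0}\ \frac1{2\tau}\sum_i\lambda_i-J(h_\lambda).\tag{4}$$

A parameter $u=(a_j,w_j)_j$ defines the signed measure $\mathfrak m_u=\sum_ja_j\|w_j\|\delta_{w_j/\|w_j\|}$, and $\Phi(u;x)=\int(\omega^\top x)_+\,d\mathfrak m_u$.

**Theorem 4.4.** *The maximum in (4) is attained, and $h=h_\lambda$ is the same for all maximizers. The function $\phi=p\,e^{-J(h)}h\,(1-h^2)^{-p/2-1}$ is integrable. Let $U\sim\Pi$ and $m\to\infty$.*

*(a) With probability tending to one, $\mathfrak m_U/\tau$ lies in any given weak-∗ open neighborhood of*

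$$\mathcal S=\big\{\phi\,d\omega+h\,d\varrho:\ \varrho\text{ a finite nonnegative measure on }\{|h|=1\}\big\}.$$

*(b) If $\max|h|<1$, then for every $x$,*

$$\Phi(U;x)\longrightarrow F_{\alpha_0}(x):=\tau\int(\omega^\top x)_+\,\phi(\omega)\,d\omega\quad\text{in probability}.$$

*The condition holds for every $\alpha_0$ if $p\le4$, and for all large $\alpha_0$ in any dimension.*

*(c) As $\alpha_0\to\infty$, $2F_{\alpha_0}$ converges pointwise to the hard-margin support vector machine, without intercept, for the kernel $\mathbb E(W^\top x)_+(W^\top x')_+$ with $W\sim\mathcal N(0,I_p)$.*

The constraint $\max|h_\lambda|\le1$ is the dual constraint of the infinite-width max-margin problem, and (4) adds to it an entropic penalty with weight proportional to $\alpha_0^2$. The program is an instance of maximum entropy discrimination (Jaakkola et al., 1999). Its derivation from $\Pi$ follows the Gibbs conditioning principle (Dembo & Zeitouni, 1998).

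## 5 EXAMPLE

Take one data point and $q(\theta)=ab$ with $\theta=(a,b)$. On the component $\{a,b>0\}$, gradient flow converges in direction to the angle $\pi/4$. By (2), the angle $\vartheta\in(0,\pi/2)$ of stochastic AdaGrad-Norm has limiting density proportional to

$$\exp\Big(-\frac1{\alpha_0^2\sin2\vartheta}\Big).$$

For $q(\theta)=abc$, the limiting direction is uniform on an octant for every $\alpha_0$.

## 6 CONCLUSION

Under persistent noise, the max-margin theorem for stochastic AdaGrad-Norm fails at every depth beyond one. At depth two it is replaced by a margin bias at temperature $\alpha_0^2$, and at larger depth by uniform sampling of separating directions.

Our results are asymptotic. The rescaled process evolves on the clock $\ln\ln n$, so we make no claim about practical training lengths, and Theorem 4.4 takes the width limit after the time limit. For anisotropic noise we prove the failure of margin maximization, but the limit law remains open.

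## REFERENCES

[IB] *The Implicit Bias of Stochastic AdaGrad-Norm on Separable Data.* Manuscript.

Aubin, Cellina (1984). *Differential Inclusions.* Springer.

Bochnak, Coste, Roy (1998). *Real Algebraic Geometry.* Springer.

Bolte, Pauwels (2020). A mathematical model for automatic differentiation in machine learning. NeurIPS.

Buzaglo et al. (2024). How uniform random weights induce non-uniform bias. arXiv:2402.06323.

Chiang et al. (2023). Loss landscapes are all you need. ICLR.

Chizat, Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT.

Dalalyan (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. JRSS B.

Dembo, Zeitouni (1998). *Large Deviations Techniques and Applications.* Springer.

Feldman, Mironov, Talwar, Thakurta (2018). Privacy amplification by iteration. FOCS.

Fournier, Tardif (2021). On the simulated annealing in $\mathbb R^d$. arXiv:2003.06360.

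Gronich, Vardi (2026a). The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.

Gronich, Vardi (2026b). Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929.

Jaakkola, Meila, Jebara (1999). Maximum entropy discrimination. NeurIPS.

Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. NeurIPS.

Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.

Lyu, Li, Wang, Arora (2021). Gradient descent on two-layer nets: margin maximization and simplicity bias. NeurIPS.

Mingard, Valle-Pérez, Skalse, Louis (2021). Is SGD a Bayesian sampler? Well, almost. JMLR.

Nguyen (2021). A note on connectivity of sublevel sets in deep learning. arXiv preprint.

Qian, Qian (2019). The implicit bias of AdaGrad on separable data. NeurIPS.

Raginsky, Rakhlin, Telgarsky (2017). Non-convex learning via stochastic gradient Langevin dynamics. COLT.

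Schechtman, Schreuder (2025). The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668.

Soudry et al. (2018). The implicit bias of gradient descent on separable data. JMLR.

Streeter, McMahan (2010). Less regret via online conditioning. arXiv preprint.

Vardi, Shamir, Srebro (2022). On margin maximization in linear and ReLU networks. NeurIPS.

Wang, Meng, Chen, Liu (2021). The implicit bias for adaptive optimization algorithms on homogeneous neural networks. ICML.

Ward, Wu, Bottou (2020). AdaGrad stepsizes: sharp convergence over nonconvex landscapes. JMLR.

Wei, Lee, Liu, Ma (2019). Regularization matters. NeurIPS.

Welling, Teh (2011). Bayesian learning via stochastic gradient Langevin dynamics. ICML.

Wongkew (1993). Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math.

## A USEFUL LEMMAS

Lemmas A.1–A.5 are standard. Lemma A.6 is a discrete form of the support theorem for martingales, and we prove it in B.1. We write $|A|$ for Lebesgue measure.

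**Lemma A.1.** *Under Assumption 3.2, on an enlarged probability space there is a standard Gaussian vector $\zeta$, built from $\xi_1,\dots,\xi_\nu$ and independent randomness, with $\mathbb E\|\zeta+(\sigma^2\nu)^{-1/2}\sum_{j\le\nu}\xi_j\|\le C\nu^{-1/6}$.*

This is Lindeberg's replacement bound for Lipschitz functions mollified at scale $\nu^{-1/6}$, combined with Kantorovich duality.

**Lemma A.2 (Girsanov).** *For a bounded Borel drift $b$, let $\mathbb P^b$ be the law on $[0,t]$ of $dY=b\,dt+dW$ from a fixed starting point.*

*(a) If $\|b\|\le D$, then $\mathbb P^b(A)^2\le e^{D^2t}\mathbb P^0(A)$ and $\mathbb P^0(A)^2\le e^{D^2t}\mathbb P^b(A)$ for every event $A$.*

*(b) $\mathrm{KL}(\mathbb P^{b'}\|\mathbb P^b)=\frac12\mathbb E^{b'}\int_0^t\|b'-b\|^2$.*

*(c) If $b=-\frac12\nabla H$ with $H$ bounded and Lipschitz, then $e^{-H}du$ is invariant.*

Part (c) follows from the smooth case by mollifying $H$ and using (b).

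**Lemma A.3 (Wongkew, 1993; Bochnak et al., 1998).** *The zero set $Z$ of a nonzero polynomial satisfies $|\{\|u\|\le R:\mathrm{dist}(u,Z)\le r\}|\le CrR^{d-1}$ for $r\le R$. A semialgebraic set has finitely many components. Any two points of a component are joined in it by a continuous path that is $C^1$ except at finitely many times.*

**Lemma A.4 (Aubin & Cellina, 1984).** *Let $F$ be a locally bounded set-valued map with closed graph and convex values. Suppose uniformly Lipschitz curves converge uniformly to $y$, and their position–velocity pairs approach the graph of $F$ uniformly. Then $\dot y\in F(y)$ a.e.*

**Lemma A.5 (Cramér).** *Let $\bar X_m$ be the mean of $m$ i.i.d. vectors whose logarithmic moment generating function $\Lambda$ is finite near $0$. For open $O$, $\liminf\frac1m\ln\mathbb P(\bar X_m\in O)\ge-\inf_O\Lambda^*$. The conjugate $\Lambda^*$ is finite on the relative interior of the convex hull of the support, and infinite outside the closure of that hull.*

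**Lemma A.6.** *For all $c_1,c_2,c_3,\epsilon>0$ there is $\varkappa>0$, depending also on the dimension, with the following property. Let $0=t_0<\dots<t_l=1$ have gaps $\delta_j\le\varkappa$. Let $M$ be a martingale with $M_0=0$ whose increments $\Delta_j$ have conditional covariance between $c_1\delta_jI$ and $c_2\delta_jI$, with $\sum_j\mathbb E\|\Delta_j\|^3\le\varkappa$. Then for every $c_3$-Lipschitz path $\psi$ with $\psi(0)=0$,*

$$\mathbb P\big(\|M_j-\psi(t_j)\|<\epsilon\text{ for all }j\le l\big)\ge\varkappa.$$

## B PROOFS OF LEMMAS AND THEOREMS

### B.1 PROOF OF LEMMA A.6

Let $y=(\epsilon^2-\|x\|^2)_+$ and $\chi(x)=y^4$. This is a compactly supported $C^3$ function with $\nabla\chi=-8y^3x$ and $\nabla^2\chi=48y^2xx^\top-8y^3I$. If $c_1I\preceq\Sigma\preceq c_2I$ and $\|v\|\le c_3$, then

$$\tfrac12\mathrm{tr}(\Sigma\nabla^2\chi)-\langle v,\nabla\chi\rangle+C_1\chi\ge y^2(24c_1\epsilon^2-Cy+C_1y^2)\ge0$$

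for a large constant $C_1$. With $x_j=M_j-\psi(t_j)$, Taylor's formula gives

$$\mathbb E_j\chi(x_{j+1})\ge(1-C_1\delta_j)\chi(x_j)-C\big(\mathbb E_j\|\Delta_j\|^3+\delta_j^2\big).$$

Stop at the first $j$ with $\chi(x_j)=0$ and iterate. The probability in the lemma, multiplied by $\epsilon^8=\max\chi$, is at least $e^{-2C_1}\epsilon^8-2C\varkappa$. Take $\varkappa$ small. $\square$

### B.2 PROOF OF THEOREM 4.1

If $\gamma(\theta_n)>a>0$, then

$$\langle\theta_n,\hat g_n\rangle\le0,\qquad\|\hat g_n\|\le C\|\theta_n\|^{L-1}e^{-a\|\theta_n\|^L}\le C_ae^{-a\|\theta_n\|^L/2}.\tag{5}$$

In that case $\|G_n\|^2$ has conditional mean at least $d\sigma^2$ and bounded conditional second moment. By the martingale strong law, $S_n\asymp n$ a.s. on $\{\liminf\gamma(\theta_n)>0\}$. So it suffices to show, for all $a>0$ and $n_0$, that

$$T=\inf\{n\ge n_0:\gamma(\theta_n)\le a\ \text{ or }\ S_{n-1}\notin[an,n/a]\}$$

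is a.s. finite.

For $j\ge n_0$, put $\Delta_j=-\eta_{j-1}\xi_j$ if $j<T$ and $\Delta_j=\xi_j/\sqrt j$ otherwise. These are martingale differences with conditional covariance comparable to $I/j$ and conditional third moment $O(j^{-3/2})$. For $n_0\le j<T$,

$$\theta_{j+1}-\theta_j=-\eta_j\hat g_j+\Delta_j+(\eta_{j-1}-\eta_j)\xi_j.$$

Since $\eta_{j-1}-\eta_j\le C\|G_j\|^2j^{-3/2}$, the sum $\sum_{n\le j<T}(\eta_{j-1}-\eta_j)\|\xi_j\|$ exceeds $1$ with conditional probability $O(n^{-1/2})$. Let $R^2=48/a$. In both steps below, $n$ is large and we condition on $\mathscr F_n$ with $T>n$.

**Step 1: the norm becomes large.** Let $v_j=\theta_j/\|\theta_j\|$ for $j<T$, and let $v_j$ be a fixed unit vector afterwards. By (5), for $j<T$,

$$\|\theta_{j+1}\|\ge\langle v_j,\theta_{j+1}\rangle\ge\|\theta_j\|+\langle v_j,\Delta_j\rangle-(\eta_{j-1}-\eta_j)\|\xi_j\|.$$

Apply Lemma A.6 to the increments $\langle v_j,\Delta_j\rangle/\sqrt{\ln n}$ for $n\le j<n^2$, with $\delta_j\propto1/j$, $\epsilon=1$ and $\psi(t)=(2R+2)t$. With probability bounded below, either $T\le n^2$ or $\|\theta_{n^2}\|\ge R\sqrt{\ln n^2}$.

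**Step 2: the noise rotates the iterate.** Suppose $r=\|\theta_n\|\ge R\sqrt{\ln n}$. Let $n'=\lceil ne^{r^2/R^2}\rceil$, so that $\ln n'\le3r^2/R^2$. Since $L\ge2$, (5) gives $\|\hat g_j\|\le C_a/n'^2$ whenever $n\le j<T$ and $\|\theta_j\|\ge r/2$.

Take a unit vector $v$ with $q(v)\le0$, and take $\epsilon\le\frac14$ such that $\gamma\le a$ within distance $2\epsilon$ of $v$. Let $v_n+\psi$ run along a great circle from $v_n$ to $v$. Apply Lemma A.6 to $\Delta_j/r$ for $n\le j<n'$, again with $\delta_j\propto1/j$.

With probability bounded below, the martingale stays within $\epsilon$ of $\psi$ and the step-size errors sum to at most $1$. On this event, induction shows that $\theta_j/r$ stays within $2\epsilon$ of the corresponding point of the arc for $j\le\min(T,n')$. Hence $T\le n'$.

Together, the two steps show that $\mathbb P(T<\infty\mid\mathscr F_n)$ is bounded below by a positive constant for all large $n$. Lévy's zero–one law gives $T<\infty$ a.s. $\square$

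### B.3 PROOF OF THEOREM 4.2

Under Assumption 3.2, $(\theta_n,S_{n-1})$ is a time-homogeneous Markov chain. For $K\ge1$, call a state $(\theta,S)$ with $S>e$ *$K$-good* if

$$\|\theta\|\le\ln^KS\quad\text{and}\quad g(\theta)\le S^{-1/2}\ln^KS.$$

A *test function* is a continuous compactly supported $\varphi:\mathbb R^d\to[0,1]$. We prove the following proposition in B.4–B.7.

**Proposition B.1.** *For all $K$ and $\epsilon>0$ there is $\bar S$ with the following property. If $(\theta_1,S_0)$ is $K$-good and $S_0\ge\bar S$, then $\theta_1$ lies in a component $\mathcal C$ of $\{q>0\}$, $\mathbb P(E_{\mathcal C})\ge1-\epsilon$, and for every test function $\varphi$,*

$$\limsup_n\big|\mathbb E\varphi(\theta_n/\sqrt{\ln n})-\Pi_{\mathcal C}(\varphi)\big|\le\epsilon.$$

We first show that good states occur on $E$. Write $\mathrm{pl}(n)$ for a quantity of size $O(\ln^Cn)$, where the constants may be random.

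On $E$ we have $\|\hat g_n\|=\mathrm{pl}(n)$. A martingale whose increments have second moments $O(\ln^Cn)$ is a.s. $\sqrt n\,\mathrm{pl}(n)$. Apply this after multiplying the increments by $\mathbf 1\{\|\theta_j\|\le\ln^Kj\}$, for each integer $K$. We obtain, a.s. on $E$ and for large $n$,

$$\tfrac12d\sigma^2n\le S_n\le n\,\mathrm{pl}(n),\qquad\sum_{j\le n}\langle\theta_j,G_j-\nabla g(\theta_j)\rangle=\sqrt n\,\mathrm{pl}(n).$$

Since $1/\eta_j$ is nondecreasing, summation by parts gives

$$-2\sum_{j\le n}\langle\theta_j,G_j\rangle\le\sum_{j\le n}\frac{\|\theta_{j+1}\|^2-\|\theta_j\|^2}{\eta_j}\le\frac{\|\theta_{n+1}\|^2}{\eta_n}=\sqrt n\,\mathrm{pl}(n).$$

Euler's identity gives $-\langle\theta,\nabla g(\theta)\rangle\ge\frac L2q(\theta)g(\theta)$ when $q(\theta)\ge0$. Hence $\sum_{j\le n}g(\theta_j)=\sqrt n\,\mathrm{pl}(n)$, and some $j\in[n,2n]$ has $g(\theta_j)\le n^{-1/2}\mathrm{pl}(n)$. So a.s. on $E$ there is a $K$ for which infinitely many states are $K$-good.

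Fix $K$ and $\mathcal C$. Let $T_j$ be the first $n\ge j$ at which the state is $K$-good, $\theta_n\in\mathcal C$ and $S_{n-1}\ge j$. The events $\{T_j<\infty\}$ decrease to an event $E_{K,\mathcal C}$. Proposition B.1 and the strong Markov property give $E_{K,\mathcal C}\subset E_{\mathcal C}$ a.s.

There are finitely many components, so we have also shown $E\subset\bigcup_{K,\mathcal C}E_{K,\mathcal C}$ a.s. The $E_{\mathcal C}$ are disjoint. Therefore, up to null sets, $E=\bigcup E_{\mathcal C}$ and $E_{K,\mathcal C}\uparrow E_{\mathcal C}$ as $K\to\infty$.

Let $A\in\mathscr F_l$. Apply Proposition B.1 at time $T_j$ with $j\ge l$. Letting $n$, then $j$, then $K$ tend to infinity gives

$$\mathbb E\big[\big(\varphi(\theta_n/\sqrt{\ln n})-\Pi_{\mathcal C}(\varphi)\big)\mathbf 1_{A\cap E_{\mathcal C}}\big]\to0.$$

This extends to every event $A$, because $\mathbb P(A\mid\mathscr F_l)\to\mathbb P(A\mid\mathscr F_\infty)$ in $L^1$. Since $\Pi_{\mathcal C}$ is a probability measure, convergence for test functions implies weak convergence. $\square$

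### B.4 THE RESCALED POTENTIAL

Fix a $K$-good state $(\theta_1,S_0)$. In B.4–B.7 every statement is for sufficiently large $S_0$. The threshold does not depend on the choice of $K$-good state. In particular $g(\theta_1)<(\ln2)/N$, so $\theta_1$ lies in a component $\mathcal C$. Define

$$\rho(s)=\sqrt{s-\sqrt s},\qquad c(s)=\frac d{\alpha_0^2}\rho(s)\rho'(s)=\frac d{2\alpha_0^2}\Big(1-\frac1{2\sqrt s}\Big),$$

$$V_s(u)=\frac{2e^{s/2}}{\alpha_0\sigma^2}\,g(\rho(s)u),\qquad H_s(u)=c(s)\|u\|^2+V_s(u).$$

Let $s_k=\exp\sqrt{\ln k}$ for $k=k_0,k_0+1,\dots$, where the real number $k_0$ is defined by $s_{k_0}=\ln S_0$. A subscript $k$ on $\rho,c,V,H$ means evaluation at $s_k$.

We write $\tilde O(x)$ for a quantity bounded by $Cs_k^Cx$, with $C$ depending only on $K$, $\alpha_0$, the model and the noise law. Every power of $s_k$ is $k^{o(1)}$, whereas $e^{s_k}$ grows faster than every power of $k$.

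Block $k$ consists of the steps $n_k\le n<n_{k+1}$, where

$$n_k=1+\Big\lceil\frac{e^{s_k}-S_0}{d\sigma^2}\Big\rceil,\qquad\nu_k=n_{k+1}-n_k,\qquad t_k=\frac{\alpha_0^2\sigma^2\nu_ke^{-s_k}}{\rho_k^2}.$$

The length $\nu_k$ grows faster than every power of $k$. From $s_{k+1}-s_k\sim s_k/(2k\sqrt{\ln k})$ and Taylor expansion,

$$\nu_ke^{-s_k}=\tilde O(k^{-1}),\qquad t_k\asymp\frac1{k\sqrt{\ln k}},\qquad\frac{\rho_k}{\rho_{k+1}}=1-c_kt_k+\tilde O(k^{-2}).\tag{6}$$

Put $U_k=\theta_{n_k}/\rho_k$, $M=s_{k_0}^{2K+1}$ and $M_k=4M+\ln^2k$. Then $M_k=\tilde O(1)$, and goodness gives $H_{k_0}(U_{k_0})\le M-1$. Define

$$D_k=\{u\in\mathcal C:H_k(u)\le M_k\},\qquad\hat H_k=\min(H_k,3M_k).$$

Let $D_k^+$ be the closed $k^{-1/4}$-neighborhood of $D_k$. Let $e_k(u)=1$ if $\mathrm{dist}(u,Z)\le k^{-1/4}$, and $e_k(u)=k^{-1/4}$ otherwise.

**Lemma B.2.**

*(a) On $\{H_k\le3M_k\}$, both $\|u\|$ and $\|\nabla V_k\|$ are $\tilde O(1)$, and $V_{k+1}\le V_k$ and $H_{k+1}\le H_k+1$.*

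*(b) $\hat H_k$ is $\tilde O(1)$-Lipschitz, and $D_k^+\subset\mathcal C\cap\{H_k\le M_k+1\}$.*

*(c) If $x\in D_k$ and $\|u-x\|\le k^{-1/4}$, then $\|\nabla V_k(u)-\nabla V_k(x)\|=\tilde O(e_k(x))$.*

*Proof.* On $\{H_k\le3M_k\}$, both $\|u\|$ and $V_k$ are $\tilde O(1)$. Since $|\ell'|,|\ell''|\le\ell$, so are $\nabla V_k$ and, off $Z$, the Hessian of $V_k$.

The bound on $V_k$ also gives $q(\rho_ku)\ge s_k/2-O(\ln s_k)$. So for $s\in[s_k,s_{k+1}]$, each $z=\rho(s)^Lq_i(u)$ is at least $s/2-s^{1/3}$. Using $L\ge2$ and $2\rho'/\rho\ge(1+\frac12s^{-1/2})/s$,

$$\partial_s\ln\big(e^{s/2}\ell(z)\big)=\frac12-\frac{|\ell'(z)|}{\ell(z)}Lz\frac{\rho'}\rho\le\frac12-(1-e^{-z})\Big(\frac12-s^{-2/3}\Big)\Big(1+\frac1{2\sqrt s}\Big)<0.$$

Thus $V_{k+1}\le V_k$. Also $(c_{k+1}-c_k)\|u\|^2=\tilde O(k^{-1})$, which proves (a).

The Lipschitz bound in (b) follows from (a). It gives $H_k\le M_k+1$, and hence $q>0$, on each ball of radius $k^{-1/4}$ centered in $D_k$. Such a ball is connected, so it lies in $\mathcal C$.

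For (c), use the Hessian bound if the ball around $x$ misses $Z$, and the gradient bound otherwise. $\square$

### B.5 THE REFERENCE DIFFUSION

Let $P_k$ be the transition kernel over time $t_k$ of $dY=-\frac12\nabla\hat H_k(Y)\,dt+dW$. Let $(Y_k)$ be the Markov chain with these kernels, with $Y_{k_0}$ uniform on the ball of radius $k_0^{-2}$ around $U_{k_0}$. Put

$$\mu_k(A)=\mathbb P\big(Y_k\in A,\ Y_j\in D_j\text{ for all }j\le k\big),\qquad\kappa_k(u)=k^{-1+1/(20d)}e_k(u)^2\,\mathbf 1_{D_k}(u).$$

**Lemma B.3.**

*(a) $\mathbb P(Y_k\notin D_k\text{ for some }k)\le\sum_{k\ge k_0}k^{-2}$.*

*(b) $\|\mu_k-\mu_k(\mathbb R^d)\,\Pi_{\mathcal C}\|_{TV}\to0$ as $k\to\infty$.*

*(c) $\mathbb E\sum_k\kappa_k(Y_k)\to0$ as $k_0\to\infty$, uniformly over $K$-good states.*

*Proof.* **Domination.** Let $Q_k(x,dy)=P_k(x,dy)\mathbf 1_{D_{k+1}}(y)$, so that $\mu_{k+1}=\mu_kQ_k$. Let $\delta_k=(1-c_k/c_{k+1})M_{k+1}$. We claim that

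$$H_{k+1}\le\hat H_k+\delta_k\quad\text{on }D_{k+1}.\tag{7}$$

Where $H_k>3M_k$, this holds because $M_{k+1}\le3M_k$. Elsewhere it follows from $V_{k+1}\le V_k$ and $c_{k+1}\|u\|^2\le M_{k+1}$.

Since $\ln^2k=\ln^4s_k$,

$$\sum_k\delta_k\le C\int_{s_{k_0}}^\infty s^{-3/2}(M+\ln^4s)\,ds\le M.$$

Define $\pi_k(du)=\exp\big(\sum_{j<k}\delta_j-H_k(u)\big)\mathbf 1_{D_k}(u)\,du$. By Lemma A.2(c) and (7),

$$\pi_kQ_k\le\pi_{k+1}.\tag{8}$$

The initial density is $Ck_0^{2d}\le e^M$, and $H_{k_0}\le M$ on its support. So $\mu_{k_0}\le e^{2M}\pi_{k_0}$. By (8), $\mu_k\le e^{2M}\pi_k$ for all $k$.

**Part (a).** The drift is $\tilde O(1)$, so $\|Y_{k+1}-Y_k\|>k^{-1/4}$ has probability $o(k^{-2})$. Any other first exit lands in $D_k^+\setminus D_{k+1}$. On this set $\hat H_k=H_k\ge M_k-1$ by Lemma B.2. Since $\mu_kP_k\le e^{3M}e^{-\hat H_k}du$, such an exit has probability at most

$$e^{3M+1-M_k}|D_k^+|\le e^{-\ln^2k}\,\tilde O(1)=o(k^{-2}).$$

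**Part (b).** Here $k_0$ is fixed. Write $\Omega=\Omega_{\mathcal C}$. This set is open. It is connected, because any path in $\mathcal C$ can be dilated into $\Omega$, and outward rays from $\Omega$ stay in $\Omega$. For $u\in\mathcal C$,

$$\ln V_s(u)=\frac s2-(s-\sqrt s)^{L/2}q(u)+O(1).\tag{9}$$

Thus $V_k\to\infty$ on $\mathcal C\setminus\Omega$, while $V_k$ and $\nabla V_k$ tend to zero uniformly on compact subsets of $\Omega$. By dominated convergence, $\pi_k$ converges in total variation to a positive multiple of $\Pi_{\mathcal C}$.

Let $f_k=d\mu_k/d\pi_k\in[0,e^{2M}]$ and $Q_{j,k}=Q_j\cdots Q_{k-1}$. Expand the square below. The cross term equals $-2\int f_k\,d\mu_k=-2\int f_k^2\,d\pi_k$, and (8) bounds the term in $f_k^2$. Hence

$$\iint\big(f_j(x)-f_k(y)\big)^2\,\pi_j(dx)Q_{j,k}(x,dy)\le\int f_j^2\,d\pi_j-\int f_k^2\,d\pi_k.\tag{10}$$

So $\int f_k^2\,d\pi_k$ is nonincreasing, and the left side of (10) tends to zero as $j,k\to\infty$. By (6) we may choose $j=j(k)\to\infty$ with $t_j+\dots+t_{k-1}\in[1,2]$.

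Let $F\subset\Omega$ be compact with $|F|>0$. Choose a bounded connected open set $O\supset F$ with $\overline O\subset\Omega$. For large $i$ we have $O\subset D_i$, and the drift on $O$ is bounded independently of $i$.

Brownian motion killed outside $O$ has a transition density that is bounded below on $F\times F$ for times in $[1,2]$. Apply Lemma A.2(a), with the drift set to zero outside $O$, to paths that stay in $O$. This gives

$$Q_{j,k}(x,A)\ge c_F|A|^2\qquad(x\in F,\ A\subset F).\tag{11}$$

Since $\pi_j(F)$ is bounded below, (10) provides points $x_k\in F$ with $\int(f_j(x_k)-f_k(y))^2Q_{j,k}(x_k,dy)\to0$. Apply (11) to $A=\{y\in F:|f_k(y)-f_j(x_k)|>\epsilon\}$. It shows that $f_k-f_j(x_k)\to0$ in measure on $F$.

So $f_k$ is asymptotically constant on every such $F$. The $f_k$ are uniformly bounded, $\pi_k$ converges in total variation, and $\Pi_{\mathcal C}(F)$ can be made arbitrarily close to $1$. This proves (b).

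**Part (c).** Let $A_k=D_k\cap\{e_k=1\}$. Lemma A.3 gives $|A_k|=\tilde O(k^{-1/4})$.

Put $l=\lceil k^{1-1/(4d)}\rceil$, and suppose $k-l\ge k_0$. The preceding $l$ blocks last a time $t\asymp k^{-1/(4d)}/\sqrt{\ln k}$, during which the drift is $\tilde O(1)$. By Lemma A.2(a),

$$\mathbb P(Y_k\in A_k)\le2\big(t^{-d/2}|A_k|\big)^{1/2}=\tilde O(k^{-1/16}).$$

There are $O(k_0^{1-1/(4d)})$ indices with $k-l<k_0$. Therefore

$$\mathbb E\sum_k\kappa_k(Y_k)\le O\big(k_0^{1/(20d)-1/(4d)}\big)+\sum_{k\ge k_0}\tilde O\big(k^{-1+1/(20d)-1/16}\big)\to0.\qquad\square$$

### B.6 ONE BLOCK OF THE ALGORITHM

Let $\zeta_k$ be the Gaussian vector that Lemma A.1 attaches to the noise of block $k$. It is independent of everything before that block.

**Lemma B.4.** *Condition on the past of block $k$. Suppose that $|S_{n_k-1}e^{-s_k}-1|\le k^{-2}$, $x\in D_k$ and $\|U_k-x\|\le k^{-1/2}$. With probability at least $1-k^{-2}$, all of the following hold:*

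*(a) $\|\theta_n/\rho_k-x\|\le k^{-1/4}$ for $n_k\le n\le n_{k+1}$;*

*(b) $|S_{n_{k+1}-1}-S_{n_k-1}-d\sigma^2\nu_k|\le2\nu_k^{3/4}$;*

*(c) $U_{k+1}=U_k-\frac{t_k}2\nabla H_k(x)+\sqrt{t_k}\,\zeta_k+\tilde O(k^{-1}e_k(x))$.*

*Proof.* Let $n^*$ be the first $n\ge n_k$ violating the inequality in (a), capped at $n_{k+1}$. All sums below start at $n_k$.

For $n<n^*$ we have $\theta_n/\rho_k\in D_k^+$. Hence every mini-batch gradient at $\theta_n$ has norm $\tilde O(e^{-s_k/2})$. By (6), $\sum_{n<n^*}\|\hat g_n\|^2\le1$, and the martingale $\sum_{n<j\wedge n^*}(\hat g_n-\nabla g(\theta_n))$ has total variance at most $1$.

Each of the following events fails with probability $o(k^{-2})$:

- The martingale just defined stays below $\nu_k^{1/4}$ in norm, by Doob's inequality.
- All partial sums of the $\xi_n$ in the block have norm at most $\sqrt{\nu_k}\ln k$, by Bernstein's maximal inequality.
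- $\big|\sum_{n<n_{k+1}}\|\xi_n\|^2-d\sigma^2\nu_k\big|\le\nu_k^{3/4}$, by Chebyshev's inequality.
- $\|\zeta_k+(\sigma^2\nu_k)^{-1/2}\sum_{n<n_{k+1}}\xi_n\|\le k^{-1}$, by Lemma A.1.

Assume all four. For $n<n^*$ we then have $S_n=e^{s_k}(1+\tilde O(k^{-1}))$. So $\eta_n=\bar\eta\,(1+\tilde O(k^{-1}))$, where $\bar\eta=\alpha_0e^{-s_k/2}$. Note that $\bar\eta\sigma\sqrt{\nu_k}/\rho_k=\sqrt{t_k}$.

Let $\Xi_n=G_n-\nabla g(\theta_n)$. Because $\eta_n$ is monotone, summation by parts gives, for $j\le n^*$,

$$\frac1{\rho_k}\sum_{n<j}\eta_n\Xi_n=\frac{\bar\eta}{\rho_k}\sum_{n<j}\xi_n+\tilde O(k^{-3/2})=\tilde O(k^{-1/2}).\tag{12}$$

This estimate is pathwise, so the dependence of $\eta_n$ on $\xi_n$ causes no difficulty.

By definition, $\bar\eta\nabla g(\rho_ku)/\rho_k=\frac{t_k}{2\nu_k}\nabla V_k(u)$. Lemma B.2 therefore gives

$$\frac1{\rho_k}\sum_{n<j}\eta_n\nabla g(\theta_n)=\frac{j-n_k}{\nu_k}\,\frac{t_k}2\nabla V_k(x)+\tilde O(k^{-1}e_k(x))=\tilde O(k^{-1}).\tag{13}$$

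Thus $\|\theta_{n^*}/\rho_k-x\|=\tilde O(k^{-1/2})<k^{-1/4}$. So no violation occurs, $n^*=n_{k+1}$, and (a) holds.

By Cauchy–Schwarz, $\sum\|G_n\|^2-\sum\|\xi_n\|^2=O(\sqrt{\nu_k})$, which gives (b).

Finally, (12) and (13) give

$$\theta_{n_{k+1}}/\rho_k=U_k-\tfrac{t_k}2\nabla V_k(x)+\sqrt{t_k}\,\zeta_k+\tilde O(k^{-1}e_k(x)).$$

By (6) and (a), multiplying by $\rho_k/\rho_{k+1}$ adds $-c_kt_kx+\tilde O(k^{-5/4})$. Since $\nabla H_k(x)=2c_kx+\nabla V_k(x)$, this is (c). $\square$

### B.7 PROOF OF PROPOSITION B.1

Let $\delta=\epsilon/4$. We construct a sequence $(X_k)$ that is close to the algorithm pathwise and close to $(Y_k)$ in law.

Draw $X_{k_0}$ independently with the law of $Y_{k_0}$. Let $T$ be the first $k$ at which one of the following happens:

1. $X_k\notin D_k$;
2. $\sum_{j\le k}\kappa_j(X_j)>\delta^2$;
3. $k>k_0$ and a conclusion of Lemma B.4 failed in block $k-1$, with $x=X_{k-1}$.

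For $k<T$ set

$$X_{k+1}=U_k-\tfrac{t_k}2\nabla H_k(X_k)+\sqrt{t_k}\,\zeta_k.\tag{14}$$

For $k\ge T$ draw $X_{k+1}$ from $P_k(X_k,\cdot)$. Let $\mathscr G_k$ be generated by all randomness used before block $k$. Then $X_k$ and $U_k$ are $\mathscr G_k$-measurable, and $T$ is a stopping time.

For $k_0<k<T$, Lemma B.4(c) for the previous block gives

$$\|U_k-X_k\|=\tilde O\big(k^{-1}e_{k-1}(X_{k-1})\big),\tag{15}$$

and at $k_0$ this distance is at most $k_0^{-2}$. Summing Lemma B.4(b) over earlier blocks gives

$$|S_{n_k-1}-e^{s_k}|\le d\sigma^2+2ke^{3s_k/4}\le k^{-2}e^{s_k}.$$

So the hypotheses of Lemma B.4 hold with $x=X_k$ whenever $k<T$.

Condition on $\mathscr G_k$ with $k<T$. By (14), $X_{k+1}$ has the law of $X_k+bt+W_t$ at time $t=t_k$, where

$$b=-\tfrac12\nabla H_k(X_k)+(U_k-X_k)/t_k=\tilde O(1).$$

This path stays within $k^{-1/4}$ of $X_k$ except with probability $o(k^{-2})$. By Lemma A.2(b), Lemma B.2 and (15),

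$$\begin{aligned}\mathrm{KL}\big(\mathrm{Law}(X_{k+1}\mid\mathscr G_k)\,\big\|\,P_k(X_k,\cdot)\big)&\le\frac12\mathbb E\int_0^{t_k}\big\|b+\tfrac12\nabla\hat H_k(X_k+bt+W_t)\big\|^2dt\\&=\tilde O(k^{-1})\big(e_k(X_k)^2+e_{k-1}(X_{k-1})^2\big)\\&\le\kappa_k(X_k)+\kappa_{k-1}(X_{k-1}).\end{aligned}$$

Terms with index $k_0-1$ are omitted. For $k\ge T$ the divergence is zero. By stopping rule 2, the divergences sum to at most $2\delta^2$.

By convexity, conditioning only on the past of $X$ does not increase their expectation. The chain rule and Pinsker's inequality therefore give, for the entire sequences,

$$\big\|\mathrm{Law}\big((X_k)_k\big)-\mathrm{Law}\big((Y_k)_k\big)\big\|_{TV}\le\delta.\tag{16}$$

Rules 1 and 2 depend only on $(X_k)$. By (16) and Lemma B.3(a,c), they ever apply with probability at most $\delta+o(1)$ as $k_0\to\infty$. Rule 3 applies with probability at most $\sum_{k\ge k_0}k^{-2}$. Hence $\mathbb P(T<\infty)\le2\delta$ for large $S_0$.

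On $\{T=\infty\}$, every $n$ in block $k$ satisfies $\|\theta_n/\rho_k-X_k\|\le k^{-1/4}$, so $\theta_n/\rho_k\in D_k^+$. Also $\rho_k^2/\ln n\to1$. Thus $\theta_n\in\mathcal C$, its norm is polylogarithmic, and $q(\theta_n)\to\infty$. In other words, $E_{\mathcal C}$ holds.

On the same event, $\varphi(\theta_n/\sqrt{\ln n})-\varphi(X_k)\to0$ for every test function. Lemma B.3(a,b) gives $\limsup_k|\mathbb E\varphi(Y_k)-\Pi_{\mathcal C}(\varphi)|\le\delta$. With (16), the total error is at most $4\delta=\epsilon$. $\square$

### B.8 PROOF OF THEOREM 4.3

We use the selection derivatives of Bolte & Pauwels (2020):

$$\partial q_i(\theta)=\mathrm{conv}\{\nabla P(\theta):P\in\mathcal P,\ P(\theta)=q_i(\theta)\},$$

and likewise $\partial q$. These maps have closed graphs, and their elements satisfy Euler's identity.

Two absolutely continuous functions have equal derivatives a.e. on the set where they agree. So along an absolutely continuous curve, $\frac d{dt}q_i(\theta)=\langle v,\dot\theta\rangle$ for all $v\in\partial q_i(\theta)$ and a.e. $t$. The same holds for $q$.

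Let $\lambda_i(\theta)=|\ell'(q_i)|/\sum_j|\ell'(q_j)|$ and $Q=\ell^{-1}(Ng)\le q$. By hypothesis, $Q(\theta_1)>0$.

**Fact 1** (Lyu & Li, 2020). *Along any solution of $\dot\theta\in\sum_i\lambda_i(\theta)\partial q_i(\theta)$ from $\theta_1$, the ratio $Q/\|\theta\|^L$ is nondecreasing.*

Indeed, $\dot Q=\beta\|\dot\theta\|^2$ with $\beta=\sum_i|\ell'(q_i)|/|\ell'(Q)|$, so $Q$ stays positive. Since $z|\ell'(z)|/\ell(z)$ increases on $z>0$,

$$\beta\langle\dot\theta,\theta\rangle=L\sum_i|\ell'(q_i)|q_i/|\ell'(Q)|\ge LQ.$$

Hence $\dot Q/Q\ge L\|\dot\theta\|/\|\theta\|$, which proves the fact.

**Fact 2.** *The function $q$ takes finitely many values on the set of unit vectors $u$ with $Lq(u)u\in\partial q(u)$.*

This set is semialgebraic, and $\frac d{dt}q=Lq\langle u,\dot u\rangle=0$ along $C^1$ arcs in it. Apply Lemma A.3.

Fix $a\in(0,Q(\theta_1)/\|\theta_1\|^L)$ that is not one of these values. Let $s=\ln S_0$ and $\bar n=\lceil S_0/s\rceil$. Let $T$ be the first $n$ at which

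$$\gamma(\theta_n)\le a,\quad\text{or}\quad\|\theta_n\|\le\tfrac12\|\theta_1\|,\quad\text{or}\quad n=\bar n,\quad\text{or}\quad g(\theta_n)\le s^3/\sqrt{S_0}.$$

We show that, with probability tending to one, only the last alternative occurs.

**The noise is negligible.** By (5), $G_n$ has bounded conditional second moment for $n<T$. By the Markov and Doob inequalities, with probability tending to one,

$$S_{T-1}\le2S_0,\qquad\max_{j\le T}\Big\|\sum_{n<j}\big(G_n-\nabla g(\theta_n)\big)\Big\|\le s^{1/4}\sqrt{\bar n}.$$

Work on this event. Define $z_1=\theta_1$ and $z_{n+1}=z_n-\eta_n\nabla g(\theta_n)$. Summation by parts gives $\max_{n\le T}\|z_n-\theta_n\|=O(s^{-1/4})$.

For $n<T$ write $z_{n+1}-z_n=\eta_n\bar g_nv_n$, where

$$\bar g_n=\frac1N\sum_i|\ell'(q_i(\theta_n))|\ge\tfrac12g(\theta_n),\qquad v_n=\sum_i\lambda_i(\theta_n)\nabla q_i(\theta_n).$$

These steps tend to zero uniformly. Euler's identity gives $\langle\theta_n,v_n\rangle\ge La\|\theta_n\|^L$, so for large $S_0$,

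$$\langle z_n,v_n\rangle\ge a\|z_n\|^L,\qquad\|v_n\|\le C\|z_n\|^{L-1}.\tag{17}$$

**The second and third alternatives.** By (17), each step increases $\|z_n\|^2$ by at least a constant times $s^3/S_0$. This excludes the second alternative. For $n<T$ we have $S_0^{-1/2}<g(\theta_n)\le e^{-a\|\theta_n\|^L}$, so $\|z_T\|^2=O(s)$. Therefore $T=O(S_0/s^2)<\bar n$.

**The first alternative.** Suppose it occurs on sample paths as above, along a sequence $S_0\to\infty$. Put $R=\|z_T\|$.

First suppose that $R$ is bounded along a subsequence. Interpolate $(z_n)$ linearly, giving step $n$ the duration $\eta_n\bar g_n$. By (17), the speeds and total durations are bounded. By Lemma A.4, a limit curve solves the inclusion in Fact 1. It starts at $\theta_1$ and ends where $Q/\|\theta\|^L\le\gamma\le a$, a contradiction.

Now suppose that $R\to\infty$. Keep only the $n\le T$ with $\|z_n\|\ge R/2$, and interpolate $z_n/R$ with durations $\eta_n\bar g_nR^{L-2}$. Again the speeds and total durations are bounded. The weights $\lambda_i$ tend to zero on margins that are not minimal in the limit. So, as in Schechtman & Schreuder (2025), a limit curve satisfies $\dot y\in\partial q(y)$.

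This curve runs from norm $\frac12$ to norm $1$. It has $\gamma(y)\ge a$ throughout and $\gamma(y)=a$ at its end. Since $\langle y,\dot y\rangle=Lq(y)$,

$$\frac d{dt}\ln\gamma(y)=\frac1{q(y)}\Big(\|\dot y\|^2-\frac{\langle y,\dot y\rangle^2}{\|y\|^2}\Big)\ge0.$$

Hence $\gamma(y)\equiv a$, and $\dot y$ is parallel to $y$ a.e. Then $a$ is one of the values in Fact 2, a contradiction.

So the last alternative occurs, and $(\theta_T,S_{T-1})$ is $4$-good. The iterates up to $T$ make uniformly small steps in $\{\gamma>a,\ \|\theta\|>\|\theta_1\|/2\}$, so $\theta_T\in\mathcal C$. Proposition B.1 completes the proof. $\square$

### B.9 PROOFS OF COROLLARIES 4.1 AND 4.2

*Corollary 4.1.* For $L=2$ and a unit vector $v\in\mathcal C$, we have $rv\in\Omega_{\mathcal C}$ exactly when $r^2>1/(2\gamma(v))$. Polar coordinates give (2). For $L\ge3$ there is no radial constraint.

Let $O\subset\mathcal C$ be a nonempty open cone, and let $A=E_{\mathcal C}\cap\{\theta_n\notin O\text{ for all large }n\}$. If $\mathbb P(A)>0$, Theorem 4.2 would give $\Pi_{\mathcal C}(O)=0$, which is false. A countable base of such cones gives the last claim. $\square$

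*Corollary 4.2.* Connectedness follows from a known neuron-exchange argument (compare Nguyen, 2021). Let $f(w)=(y_i(w^\top x_i)_+)_{i\le N}$, so that $(q_i)_i=\sum_ja_jf(w_j)$. Choose $w_1^*,\dots,w_r^*$ whose features form a basis of $\mathcal V=\mathrm{span}\{f(w):w\in\mathbb R^p\}$. Then $r\le N<m$.

We move $\theta$ continuously without changing any $q_i$. Suppose $w_j=w_j^*$ for all $j<l$, where $l\le r$. The $m$ features satisfy a linear relation, which must involve some index $j\ge l$. Move $a$ along this relation until $a_j=0$. If $j\ne l$, move $w_j$ to $w_l$ and transfer $a_l$ to $a_j$. Now $a_l=0$, so $w_l$ can be moved to $w_l^*$.

After $r$ rounds, move $a$ linearly so that it vanishes beyond index $r$, and shrink the remaining $w_j$ to zero. The points of this final form with $q>0$ make up a convex set. So $\{q>0\}$ is connected, and Corollary 4.1 gives $\limsup\gamma(\theta_n)=\gamma^*$.

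For the bound, let $U\sim\Pi$ and $v=\sqrt{2\gamma^*}\,U$. Then $v$ has density proportional to $e^{-Ad\|v\|^2}$ on $\{q>\gamma^*\}$, where $A=1/(4\gamma^*\alpha_0^2)\ge1$. On this set, $\gamma(v)\le(1-\epsilon)\gamma^*$ implies $\|v\|\ge1+\epsilon/2$.

Let $\mathsf v_d$ be the volume of the unit ball. At radius $r=1+\epsilon/2+x$, use $r^{d-1}\le e^{d(\epsilon/2+x)}$ and $r^2\ge(1+\epsilon/2)^2+2x$. This gives

$$\int_{\|v\|\ge1+\epsilon/2}e^{-Ad\|v\|^2}dv\le\mathsf v_d\,e^{d\epsilon/2-Ad(1+\epsilon/2)^2}.$$

The function $q$ is $2$-Lipschitz on $\{\|v\|\le2\}$, and $\gamma^*\le\frac12$. Let $v^*$ be a unit maximizer of $\gamma$. The ball of radius $r_0=\epsilon\gamma^*/16$ around $(1+\epsilon/8)v^*$ lies in $\{q>\gamma^*\}\cap\{\|v\|\le1+\epsilon/4\}$. So the normalizing constant is at least $\mathsf v_dr_0^de^{-Ad(1+\epsilon/4)^2}$. Hence

$$\Pi\big(\gamma\le(1-\epsilon)\gamma^*\big)\le\exp\big(d\,[1+\ln(1/r_0)-A\epsilon/2]\big)\le e^{-dA\epsilon/4},$$

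because the hypothesis gives $A\epsilon/4\ge1+\ln(1/r_0)$. The event is closed, so Theorem 4.2 transfers the bound to the iterates. $\square$

### B.10 PROOF OF THEOREM 4.4

Put $b=1/(2\tau)$. Let $(A_j,W_j)$ be independent standard Gaussians in $\mathbb R\times\mathbb R^p$, and let

$$\mathfrak m=\frac1m\sum_{j=1}^mA_j\|W_j\|\,\delta_{W_j/\|W_j\|}.$$

Since $\alpha_0^2/d=\tau/m$, the law of $\mathfrak m_U/\tau$ is the law of $\mathfrak m$ conditioned on

$$\Gamma_m=\Big\{y_i\int(\omega^\top x_i)_+\,d\mathfrak m>b\text{ for all }i\Big\}.$$

Integrating first over $A_j$ and then over $\|W_j\|$ gives, for continuous $\psi$,

$$\mathbb E\exp\Big(m\int\psi\,d\mathfrak m\Big)=e^{mJ(\psi)}.\tag{18}$$

**The program.** If $q(u)>0$, then $\int h_\lambda\,d\mathfrak m_u=\sum_i\lambda_iq_i(u)>0$ for nonzero $\lambda\ge0$. By compactness of the simplex, there is $c_0>0$ with

$$\|h_\lambda\|_{L^2(d\omega)}\ge c_0\sum_i\lambda_i\qquad(\lambda\ge0).\tag{19}$$

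So the objective in (4) is finite only on a bounded set. By (18), Fatou's lemma and Hölder's inequality, $J$ is lower semicontinuous and is strictly convex where finite. This gives a maximizer $\lambda$ and the uniqueness of $h=h_\lambda$. Let $I$ be the maximal value.

Optimality along the ray and convexity give $\frac d{dt}J(th)\le b\sum_i\lambda_i$ for $0<t<1$. Letting $t\uparrow1$, monotone convergence gives

$$\int(1-h^2)^{-p/2-1}d\omega<\infty.\tag{20}$$

Thus $\phi$ is integrable.

**A lower bound for $\mathbb P(\Gamma_m)$.** With $f$ and $\mathcal V$ as in B.9, the vector $A_1f(W_1)$ has logarithmic moment generating function $\Lambda(\lambda')=J(h_{\lambda'})$. The convex hull of its support is $\mathcal V$, so $\Lambda^*$ is finite and continuous on $\mathcal V$. By separability, $\mathcal V$ meets $O=\{z:z_i>b\text{ for all }i\}$. Fenchel duality then gives $\inf_O\Lambda^*=\inf_{\overline O}\Lambda^*=I$. By Lemma A.5,

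$$\mathbb P(\Gamma_m)\ge e^{-m(I+o(1))}.\tag{21}$$

**Part (a).** Call a continuous $\psi$ *admissible* if $h\psi\le0$ on a neighborhood of $\{|h|=1\}$. Then $|h+t\psi|\le\max(|h|,1-c)$ for some $c>0$ and all small $t>0$. By (20) and dominated convergence,

$$J(h+t\psi)=J(h)+t\int\psi\phi\,d\omega+o(t).$$

On $\Gamma_m$ we have $\int h\,d\mathfrak m\ge b\sum_i\lambda_i$. Markov's inequality and (18), applied to $h+t\psi$, give for every $\epsilon>0$

$$\mathbb P\Big(\Gamma_m,\ \int\psi\,d\mathfrak m>\int\psi\phi\,d\omega+\epsilon\Big)\le e^{-m(I+t\epsilon+o(t))}.$$

Fix a small $t$ and compare with (21). The conditional probability of this open half-space, given $\Gamma_m$, tends to zero.

Every signed measure outside $\mathcal S$ lies in such a half-space. To see this, suppose that $\int\psi\,(d\mathfrak m'-\phi\,d\omega)\le0$ for all admissible $\psi$. Functions vanishing near $\{|h|=1\}$ are admissible with either sign, so $\mathfrak m'-\phi\,d\omega$ is carried by that set. The functions $-h\chi$ with $\chi\ge0$ are admissible, so this difference has the sign of $h$. Hence $\mathfrak m'\in\mathcal S$.

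Since $|A_1|\|W_1\|$ has an exponential moment, $\mathbb P(\|\mathfrak m\|_{TV}>R)\le e^{-m(I+1)}$ for a large $R$. Remove an open neighborhood of $\mathcal S$ from the ball of radius $R$. What remains is weak-∗ compact, so finitely many of the half-spaces cover it. This proves (a).

**Part (b).** If $\max|h|<1$, then $\mathcal S=\{\phi\,d\omega\}$, and the convergence follows from (a). If $|h(\omega_0)|=1$, then $1-h^2\le C\|\omega-\omega_0\|$ because $h$ is Lipschitz. This contradicts (20) when $p/2+1\ge p-1$, that is, when $p\le4$.

In any dimension, Jensen's inequality gives $J(h)\ge\frac p2\int h^2d\omega$. Together with $I\ge0$ and (19), this yields $\sum_i\lambda_i\le Cb$. So $\max|h|\le Cb<1$ for large $\alpha_0$.

**Part (c).** Write $\lambda=b\tilde\lambda$. We have just shown that $\tilde\lambda$ stays bounded as $b\to0$. The objective in (4), divided by $b^2$, converges uniformly on bounded sets to

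$$\sum_i\tilde\lambda_i-\frac p2\int h_{\tilde\lambda}^2\,d\omega=\sum_i\tilde\lambda_i-\frac12\sum_{i,j}\tilde\lambda_i\tilde\lambda_jy_iy_j\,\mathsf k(x_i,x_j),$$

where $\mathsf k(x,x')=p\int(\omega^\top x)_+(\omega^\top x')_+d\omega=\mathbb E(W^\top x)_+(W^\top x')_+$.

This is the dual objective of the support vector machine, so every limit point $\tilde\lambda^*$ is a dual solution. Along the corresponding subsequence, $\phi/b\to p\,h_{\tilde\lambda^*}$ uniformly. Therefore

$$2F_{\alpha_0}(x)=\frac1b\int(\omega^\top x)_+\,\phi\,d\omega\longrightarrow\sum_i\tilde\lambda_i^*y_i\,\mathsf k(x_i,x).$$

The right side is the unique primal solution, so it does not depend on the subsequence. $\square$
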